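\documentclass{elsart}

\usepackage{amsfonts}
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\A{\mathbf{A}}
\def\BB{\mathbf{B}}
\def\DD{\mathbf{D}}
\def\EE{\mathbf{E}}
\def\I{\mathbf{I}}
\def\KK{\mathbf{K}}
\def\M{\mathbf{M}}
\def\QQ{\mathbf{Q}}
\def\RR{\mathbf{R}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\ZZ{\mathbf{Z}}
\def\PPi{\mathbf{\Pi}}
\def\eps{\varepsilon}
\def\tr{\mathtt{tr}\,}
\def\Vol{{\mathtt{Vol}}}

\begin{document}

\begin{frontmatter}
\title{Structural eigenvalues, spherical codes,\\ and the widest spectral gap of weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structural normalized modularity eigenvalues of a block model add up to at least $-1$. Those of a large graph need not, because many small eigenvalues can make up the deficit. We ask how small these other eigenvalues can be. We prove that, in the trace inequality of a non-negative symmetric matrix, the order of the matrix can be replaced by Levenshtein's bound for spherical codes. For $r$ structural eigenvalues not exceeding $-\theta$, we give matching constructions. The least radius of the remaining spectrum is exponentially small in $r$ if $r\theta>1$ is fixed. For $\theta=1/(x\sqrt r)$ it is asymptotically an explicit constant times $r^{-m}$, where $m$ jumps at the largest zeros of the Hermite polynomials. For $r=8$ and $r=24$ the bound is attained by graphs built on the $E_8$ and Leech lattices, and equality forces exactly $240$ and $196560$ clusters.
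\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{intro}

This paper asks how wide the gap can be between the structural (large absolute value) eigenvalues of the normalized modularity matrix and the rest of its spectrum. Bolla~\cite{Bolla} takes $k-1$ structural eigenvalues of either sign, bounds the absolute values of the others by $\eps$, and estimates the volume regularity of $k$ clusters by $\eps$ and by the $k$-variance of the vertex representatives. In the underlying block model the structural eigenvalues add up to at least $-1$, since a non-negative matrix has a non-negative trace. In a general graph on $n$ vertices the trace imposes no such restriction once $n\eps$ is large. If the structural eigenvalues add up to less than $-1$, can $\eps$ still be arbitrarily small? If not, what is its least value?

In Theorem~\ref{trace}, we show that adding vertices helps only up to a point. As far as the trace and $r$ negative eigenvalues are concerned, every graph behaves as if it had at most $L_r(s)$ vertices. Here $L_r(s)$ is Levenshtein's bound on the number of unit vectors in $\R^r$ with pairwise inner products at most $s$, and $s$ is read off from the spectrum.

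In Theorem~\ref{gap}, we find the behavior of the least $\eps$ when there are $r$ structural eigenvalues, all at most $-\theta$. The best earlier bound known to us~\cite{BHSV,DHLZ} is positive only for $\theta>1/\sqrt r$, whereas the true threshold is $\theta=1/r$. The earlier bound is the first step of an infinite staircase, and for large $r$ we obtain the exact optimum inside each step. Negative structural eigenvalues can thus be exponentially larger than all the others and still give no good clustering into $r+1$ parts.

Finally, Theorem~\ref{rigid} treats two exceptional cases. If the eight smallest eigenvalues have mean at most $-59/241$, then the largest normalized modularity eigenvalue is at least $1/241$. In case of equality the graph has exactly $240$ clusters, and their representatives form the $E_8$ root system. The Leech lattice plays the same role for $24$ eigenvalues.

\section{Preliminaries}
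\label{pre}

Let $G=(V,\W)$ be a connected edge-weighted graph on $n$ vertices, where $\W$ is symmetric with non-negative entries and zero diagonal. The generalized degrees $d_i=\sum_j w_{ij}$ form the diagonal matrix $\DD$. We write $\Vol(U)=\sum_{i\in U}d_i$ and $w(X,Y)=\sum_{i\in X,j\in Y}w_{ij}$, and scale the weights so that $\Vol(V)=1$. Let
$$
 1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}
$$
be the eigenvalues of $\A=\DD^{-1/2}\W\DD^{-1/2}$, with orthonormal eigenvectors $\uu_i$, where $\uu_0=(\sqrt{d_1},\dots,\sqrt{d_n})^T$. The \textit{normalized modularity matrix} is $\M_D=\A-\uu_0\uu_0^T$. Its spectrum consists of $\lambda_1,\dots,\lambda_{n-1}$ and a trivial zero.

Throughout, $r\ge3$, and graphs have more than $r$ vertices. We put
$$
 \theta(G)=-\frac1r\sum_{i=1}^r\lambda_{n-i}.
$$
The \textit{vertex representatives} are the rows of $\X^*=\DD^{-1/2}(\uu_{n-1},\dots,\uu_{n-r})$. For a partition $(V_1,\dots,V_k)$ of $V$, let $\PPi$ be the orthogonal projection onto the span of the vectors $\DD^{1/2}\1_{V_j}$. The \textit{$k$-variance}, i.e., the least degree-weighted $k$-means cost of the representatives, is
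$$
 S_k^2(\X^*)=\min_{(V_1,\dots,V_k)}\Big(r-\sum_{i=1}^r\|\PPi\uu_{n-i}\|^2\Big),
$$
see~\cite{Bolla}. In particular, $S_1^2(\X^*)=r$.

Several results compare the two ends of the spectrum. For connected simple graphs, $\lambda_1\le0$ characterizes the complete multipartite graphs~\cite{BBCCF}. Buhai, Hua, Steurer, and V\'ari-Kakas~\cite[Theorem 1.7]{BHSV} proved that if $r$ eigenvalues of $\A$ are at most $-\theta$ and $0<\tau<\theta^2$, then at least $r\big(\frac{\theta^2-\tau}{1-\tau}\big)^2$ eigenvalues are at least $\tau$. Ding, Hu, Liu, and Zhou~\cite[Corollary 3.7]{DHLZ} removed the square. For $\theta>1/\sqrt r$ their result gives
\begin{equation}\label{known}
 \lambda_1\ge\frac{r\theta^2-1}{r-1}.
\end{equation}
The Krein-type inequalities of Ihringer~\cite[Proposition 1.3]{Ihr} and the bounds of~\cite{STW} for the sum of the smallest eigenvalues are related, but they involve $n$. Appending eigenvalues to a given list is also a theme of the non-negative inverse eigenvalue problem, see~\cite{NIEP}.

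Our tools come from the linear programming method for spherical codes~\cite{DGS,KL,Lev}. The following facts will be used; see also~\cite{Sch,Sze}.

\begin{itemize}
\item[(a)] Let $\omega$ be the distribution of one coordinate of a uniform point of the sphere $S^{r-1}$. Its orthogonal (Gegenbauer) polynomials $P_\ell$, normalized by $P_\ell(1)=1$, satisfy $P_0=1$, $P_1=t$, and
\begin{equation}\label{rec}
 (2j+r-2)\,tP_j=(j+r-2)P_{j+1}+jP_{j-1}.
\end{equation}
We have $\int P_\ell^2\,d\omega=1/N_\ell$, where $N_\ell$ is the dimension of the space of spherical harmonics of degree $\ell$. Thus $N_1=r$ and $\sum_{j\le m}N_j\le\binom{r+m}{m}$. The addition formula reads $N_\ell P_\ell(\langle\x,\y\rangle)=\sum_Y Y(\x)Y(\y)$, where $Y$ runs over an orthonormal basis of this space.

A polynomial $f$ expands as $\sum_\ell\hat f(\ell)N_\ell P_\ell$ with $\hat f(\ell)=\int fP_\ell\,d\omega$. It is called \textit{positive definite} if all $\hat f(\ell)\ge0$. In that case the matrix $(f(\langle\x_i,\x_j\rangle))$ is positive semidefinite for any unit vectors $\x_i\in\R^r$. The numbers $c_{ij\ell}=\int P_iP_jP_\ell\,d\omega$ are non-negative, and they are positive when one index is the sum of the other two.

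\item[(b)] Laplace's formula states that $P_\ell(t)=\E(t+\mathrm{i}\sqrt{1-t^2}\,U)^\ell$, where $U$ is one coordinate of a uniform point of $S^{r-2}$. Hence, for integers $\ell\ge q\ge1$ and $|t|\le1$,
\begin{equation}\label{tail}
 |P_\ell(t)|\le\E\big(t^2+(1-t^2)U^2\big)^{q/2}
 \le\Big(t^2+(1-t^2)\frac{q+1}{2(r-1)}\Big)^{q/2}.
\end{equation}
The last step uses Jensen's and Minkowski's inequalities in $L^j$ with $j=\lceil q/2\rceil$, and $\E U^{2j}\le(2j-1)!!/(r-1)^j\le(j/(r-1))^j$. Laplace's formula also gives $P_\ell(t)\to0$ as $\ell\to\infty$ for $|t|<1$.

\item[(c)] The largest zero $\tau_m$ of $P_m$ increases to 1 with $m$. It is the largest eigenvalue of the symmetric $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries
$$
 e_j=\sqrt{\frac{j(j+r-3)}{(2j+r-2)(2j+r-4)}}\le\sqrt{\frac jr}\qquad(1\le j<m),
$$
where the inequality is strict for $j\ge2$. Thus $\tau_m<2\sqrt{m/r}$. Testing with the indicator vector of the last $\lfloor\sqrt m\rfloor$ coordinates shows that $\tau_m\sim2\sqrt{m/r}$ if $m\to\infty$ and $m/r\to0$. It also shows that $\liminf\tau_m\ge2\sqrt{C(C+1)}/(2C+1)$ if $r\to\infty$ and $m/r\to C>0$.

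Let $H_j$ be the Hermite polynomials, given by $H_0=1$ and $H_{j+1}=xH_j-jH_{j-1}$. Their largest zeros are
$$
 \chi_1=0,\quad\chi_2=1,\quad\chi_3=\sqrt3,\quad\chi_4=\sqrt{3+\sqrt6},\ \dots
$$
Their tridiagonal matrix has entries $\sqrt j$, so $\tau_m<\chi_m/\sqrt r$ for $m\ge3$. For fixed $j$ and $r\to\infty$ we have $N_j\sim r^j/j!$ and, by~(\ref{rec}), coefficientwise,
\begin{equation}\label{herm}
 r^{j/2}P_j(x/\sqrt r)=H_j(x)+O(1/r).
\end{equation}

\item[(d)] Let $0\le s<1$. We call $m\ge1$ \textit{admissible} for $s$ if
$$
 P_0(s)>P_1(s)>\dots>P_{m+1}(s)\quad\text{and}\quad P_{m+1}(s)\le0 .
$$
Rewriting~(\ref{rec}) as
$$
 (j+r-2)(P_j-P_{j+1})=j(P_{j-1}-P_j)+(2j+r-2)(1-t)P_j ,
$$
we see that the sequence $P_j(s)$ decreases strictly at least up to its first negative term. Such a term exists since $\tau_j\to1$, and by (b) the decrease cannot go on forever. Hence there is a largest admissible $m$, and it satisfies $P_{m+1}(s)<0$. With this $m$, put
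$$
 L_r(s)=\sum_{j=0}^mN_j\Big(1-\frac{P_j(s)}{P_{m+1}(s)}\Big).
$$
This is Levenshtein's bound of odd degree $2m+1$, see~\cite{Lev}. Observe also that every $m\ge1$ is admissible for $s=\tau_{m+1}$.
\end{itemize}

Unlike the points of a spherical code, the vertex representatives have unequal weights and lengths, and they need not be separated. The next section shows that Levenshtein's bound governs them nevertheless.

\section{Normalized modularity and the trace condition}
\label{sectrace}

We first record how a violation of the trace condition shows up in the $k$-variance. The sign $\preceq$ denotes the positive semidefinite order.

\begin{prop}\label{var}
If $\lambda_{n-r}\le-\theta<0$ and $\max\{\lambda_1,0\}\le\eps$, then for every $k\le n$,
$$
 S_k^2(\X^*)\ge r-\frac{1+(k-1)\eps}{\theta+\eps}.
$$
\end{prop}

\begin{pf}
We have $\A\preceq\eps\I+(1-\eps)\uu_0\uu_0^T-(\theta+\eps)\sum_{i=1}^r\uu_{n-i}\uu_{n-i}^T$. The projection $\PPi$ of an optimal $k$-partition has non-negative entries, has trace $k$, and fixes $\uu_0$. Therefore $0\le\tr(\A\PPi)\le k\eps+1-\eps-(\theta+\eps)(r-S_k^2(\X^*))$. \qed
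\end{pf}

A partition with few clusters and small variance would thus bound $\eps$ from below. The following theorem needs no partition, and it holds for every non-negative symmetric matrix.

\begin{thm}\label{trace}
Let $\A$ be a symmetric $n\times n$ matrix with non-negative entries and eigenvalues $\lambda_0\ge\dots\ge\lambda_{n-1}$. Let $3\le r\le n$ and $\eps\ge\max\{\lambda_{n-r},0\}$, and put
$$
 a=\sum_{\lambda_i>\eps}(\lambda_i-\eps),\qquad b=\sum_{i=1}^r(\eps-\lambda_{n-i}).
$$
If $a\le sb$ for some $0\le s<1$, then $(1-s)b\le\eps L_r(s)$. In particular,
\begin{equation}\label{main}
 b-a\le\eps\,L_r(a/b)\qquad\text{whenever }a<b .
\end{equation}
\end{thm}

Note that $\tr\A\ge0$ only yields $b-a\le\eps n$. The theorem allows structural eigenvalues of both signs, and the positive ones enter only through $a$. It also recovers the bound for codes. Take $n>r$ unit vectors of $\R^r$ with sum zero and pairwise inner products at most $s$. Let $\A$ have zero diagonal and off-diagonal entries $s-\langle\x_i,\x_j\rangle$, and let $\eps=1-s$. Then $a=sn$ and $b=n$, so~(\ref{main}) becomes Levenshtein's inequality $n\le L_r(s)$.

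Two lemmas are needed for the proof. The first constructs a substitute for the projection $\PPi$. It uses symmetric matrix scaling as in Marshall and Olkin~\cite{MO}. Its trace estimate is akin to Willerton's bound of the spread of a positive definite metric space by its magnitude~\cite{Wil}.

\begin{lem}\label{test}
Let the polynomial $g$ be non-negative on $[-1,1]$, with $\hat g(0)=1$, and suppose that both $g$ and $(t-\sigma)g$ are positive definite. Then for every $n\times r$ matrix $\ZZ$ there is a symmetric $n\times n$ matrix $\QQ$ with non-negative entries such that
$$
 0\preceq\QQ\preceq\I,\qquad\tr\QQ\le g(1),\qquad\tr(\ZZ^T\QQ\ZZ)\ge\sigma\,\tr(\ZZ^T\ZZ).
$$
\end{lem}

\begin{pf}
To a zero row of $\ZZ$ we assign a zero row and column of $\QQ$. So we may write the rows as $\z_i=\rho_i\x_i$ with $\rho_i>0$ and $\|\x_i\|=1$. Put $t_{ij}=\langle\x_i,\x_j\rangle$ and $\KK=(g(t_{ij}))$. The entries of $\KK$ are non-negative, and its diagonal entries equal $g(1)\ge1$. On the open positive orthant we therefore have
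$$
 \tfrac12\beta^T\KK\beta-\sum_i\rho_i^2\ln\beta_i\ \ge\ \sum_i\big(\tfrac12\beta_i^2-\rho_i^2\ln\beta_i\big),
$$
so the left hand side attains its minimum there. At a minimum point,
\begin{equation}\label{scale}
 \beta_i(\KK\beta)_i=\rho_i^2\qquad(i=1,\dots,n).
\end{equation}
Let $y_i=\beta_i/\rho_i$ and $\QQ=(y_iy_jg(t_{ij}))$. By~(\ref{scale}), the non-negative matrix $\QQ$ fixes the positive vector $(\rho_i)$, so its spectral radius is 1. Since $g-1$ is positive definite, we get
$$
 \y\y^T\preceq\QQ\preceq\I .
$$
Consequently $\|\y\|\le1$, and $\tr\QQ=g(1)\|\y\|^2\le g(1)$. Finally, (\ref{scale}) gives $\tr(\ZZ^T\ZZ)=\beta^T\KK\beta$, whence
\begin{equation}\label{slack}
 \tr(\ZZ^T\QQ\ZZ)-\sigma\,\tr(\ZZ^T\ZZ)=\sum_{i,j}\beta_i\beta_j(t_{ij}-\sigma)g(t_{ij})\ge0 .
\end{equation}
\qed
\end{pf}

For $g$ we take a multiple of $h^2$, where $(t-s)h^2$ is Levenshtein's polynomial. The bound for codes needs the positive definiteness of $(t-s)h^2$. We need the stronger fact that it persists when $s$ is raised, with $h$ fixed, until the mean of the polynomial vanishes.

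\begin{lem}\label{poly}
Let $m$ be admissible for $s$, and put
$$
 p=-P_{m+1}(s),\qquad h=\sum_{j=0}^m\big(P_j(s)+p\big)N_jP_j,
$$
$$
 g=\frac{h^2}{\int h^2\,d\omega},\qquad\sigma=\int tg\,d\omega .
$$
Then
\begin{equation}\label{repr}
 \int(t-s)hf\,d\omega=(1-s)\,p\,f(1)\qquad\text{if }\deg f\le m .
\end{equation}
Both $g$ and $(t-\sigma)g$ are positive definite. The coefficients of $g$ of index $0,\dots,2m$, and those of $(t-\sigma)g$ of index $1,\dots,2m+1$, are strictly positive.
\end{lem}

\begin{pf}
Let $\eta_j=\hat h(j)$. Then $\eta_0>\dots>\eta_m>0$, the later terms vanish, and $\eta_j=P_j(s)+p$ holds for all $j\le m+1$. Let $\xi_j=\int(t-s)hP_j\,d\omega$. By~(\ref{rec}),
$$
 \xi_j=(sP_j(s)+p)-s(P_j(s)+p)=(1-s)p\qquad(j\le m),
$$
while $\xi_{m+1}=\frac{m+1}{2m+r}\eta_m>0$ and the later terms vanish. As $f(1)=\sum_j N_j\hat f(j)$, this proves~(\ref{repr}). The claim about $g$ follows from (a) and
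$\int h^2P_\ell\,d\omega=\sum_{i,j}N_iN_jc_{ij\ell}\eta_i\eta_j$.

The polynomial $(t-\sigma)g$ has mean zero and degree $2m+1$. Fix $1\le\ell\le2m+1$ and put
$$
 \zeta_j=\int hP_\ell P_j\,d\omega=\sum_iN_ic_{ij\ell}\eta_i .
$$
The term $i=|m+1-\ell|$ shows that $\zeta_{m+1}>0$.

We claim that $\zeta_j/\eta_j$ is non-decreasing for $0\le j\le m$. Let $\gamma_j=N_jN_{j+1}c_{j,j+1,1}>0$ and $\gamma_{-1}=0$. Every polynomial $f$ satisfies
$$
 N_j\int tfP_j\,d\omega=\gamma_j\hat f(j+1)+\gamma_{j-1}\hat f(j-1).
$$
Applying this to $f=hP_\ell$ and to $f=h$, we see that for $q<m$ the first sum below telescopes:
$$
\begin{aligned}
 \gamma_q(\eta_q\zeta_{q+1}-\eta_{q+1}\zeta_q)
 &=\sum_{j\le q}N_j\Big(\eta_j\int(t-s)hP_\ell P_j\,d\omega-\zeta_j\xi_j\Big)\\
 &=\sum_{j\le q}\sum_iN_iN_jc_{ij\ell}\,(\eta_j\xi_i-\eta_i\xi_j).
\end{aligned}
$$
In the last sum, the terms with $i\le q$ cancel by antisymmetry. For $j\le q<i\le m$ the bracket equals $(1-s)p(\eta_j-\eta_i)\ge0$, and for $i>m$ it equals $\eta_j\xi_i\ge0$. This proves the claim.

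The sequence $\xi_j/\eta_j$ $(0\le j\le m)$ is non-decreasing as well. Its mean with respect to the weights $N_j\eta_j^2$ is $\int(t-s)g\,d\omega=\sigma-s$. Chebyshev's sum inequality with these weights gives
$$
 \sum_{j\le m}N_j\xi_j\zeta_j\ge(\sigma-s)\sum_{j\le m}N_j\eta_j\zeta_j=(\sigma-s)\int h^2P_\ell\,d\omega .
$$
Since $\int(t-s)h^2P_\ell\,d\omega=\sum_{j\le m+1}N_j\xi_j\zeta_j$, it follows that
$$
 \int(t-\sigma)h^2P_\ell\,d\omega\ge N_{m+1}\xi_{m+1}\zeta_{m+1}>0 .
$$
\qed
\end{pf}

\begin{pf}(Theorem~\ref{trace}).
Let $\ZZ$ have the columns $\sqrt{\eps-\lambda_{n-i}}\,\uu_{n-i}$ $(i=1,\dots,r)$, and let $\EE$ be the positive part of $\A-\eps\I$. Then
\begin{equation}\label{dec}
 \A=\eps\I+\EE-\ZZ\ZZ^T-\RR,
\end{equation}
where $\RR\succeq0$, $\tr\EE=a$, and $\tr(\ZZ^T\ZZ)=b$. Take any $g$ and $\sigma$ provided by Lemma~\ref{poly}, and take the matrix $\QQ$ of Lemma~\ref{test}. As both $\A$ and $\QQ$ have non-negative entries,
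\begin{equation}\label{chain}
\begin{aligned}
 0\le\tr(\A\QQ)&=\eps\,\tr\QQ+\tr(\EE\QQ)-\tr(\ZZ^T\QQ\ZZ)-\tr(\RR\QQ)\\
 &\le\eps g(1)+a-\sigma b .
\end{aligned}
\end{equation}
Now use the given $s$ with its largest admissible $m$, so that $p>0$ and $h(1)=pL_r(s)$. By~(\ref{repr}) with $f=h$,
\begin{equation}\label{sigma}
 \sigma-s=\frac{(1-s)\,p\,h(1)}{\int h^2\,d\omega}=\frac{(1-s)\,g(1)}{L_r(s)} .
\end{equation}
If $a\le sb$, then~(\ref{chain}) gives $(\sigma-s)b\le\eps g(1)$, which is the statement. \qed
\end{pf}

Returning to graphs, let $\max\{\lambda_1,0\}\le\eps\le1$. Then $a=1-\eps$ and $b=r(\theta(G)+\eps)$. Hence, for every $g$ and $\sigma$ of Lemma~\ref{poly}, inequality~(\ref{chain}) reads
\begin{equation}\label{lin}
 r\sigma\,\theta(G)-1\le\eps\,\big(g(1)-1-r\sigma\big).
\end{equation}
Here $\sigma=\hat g(1)>0$ and $g(1)-1-r\sigma=\sum_{\ell\ge2}N_\ell\hat g(\ell)>0$.

\begin{cor}\label{front}
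For $0<s<1$ and $L=L_r(s)$ define
$$
 \theta_r(s)=\frac{L/r-1+s}{1-s+sL},\qquad\eps_r(s)=\frac{1-s}{1-s+sL}.
$$
If $\theta(G)\ge\theta_r(s)$, then $\lambda_1\ge\eps_r(s)$.
\end{cor}

\begin{pf}
The numbers $\eps=\eps_r(s)$ and $b=r(\theta_r(s)+\eps_r(s))$ satisfy
\begin{equation}\label{rel}
 1-\eps=sb,\qquad\eps L=(1-s)b .
\end{equation}
Take the largest admissible $m$. By~(\ref{sigma}) and~(\ref{rel}), the pair $(\theta_r(s),\eps_r(s))$ gives equality in~(\ref{lin}). Applying~(\ref{lin}) to $G$ therefore yields $\max\{\lambda_1,0\}\ge\eps_r(s)>0$. \qed
\end{pf}

\section{The widest gap of the normalized modularity spectrum}
\label{secgap}

We now turn to the sharpness of these bounds when all structural eigenvalues are negative.

\begin{defn}
For $0<\theta<1$, let $\eps^*(r,\theta)$ be the infimum of those $\eps\ge0$ for which there is a connected edge-weighted graph, of any order $n$, with
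$$
 \lambda_{n-r}\le-\theta\qquad\text{and}\qquad|\lambda_i|\le\eps\quad(1\le i<n-r).
$$
\end{defn}

\begin{thm}\label{gap}
We have $\eps^*(r,\theta)=0$ if and only if $\theta\le1/r$. Further, the following hold, with limits taken as $r\to\infty$.
\begin{itemize}
\item[(i)] For each fixed $T>1$ there are $c_1,c_2>0$ such that, for large $r$,
$$
 e^{-c_2r}\le\eps^*(r,T/r)\le e^{-c_1r}.
$$
\item[(ii)] If $T\to\infty$ and $T=o(\sqrt r)$, then
$$
 \ln\frac1{\eps^*(r,T/r)}\sim\frac{r\ln T}{2T^2}.
$$
\item[(iii)] Let $m\ge1$, and let $J\subset(\chi_m,\chi_{m+1})$ be a compact interval. For large $r$, Corollary~\ref{front} is best possible whenever $s\sqrt r\in J$, that is,
$$
 \eps^*(r,\theta_r(s))=\eps_r(s).
$$
For fixed $x\in(\chi_m,\chi_{m+1})$,
$$
 \eps^*\Big(r,\frac1{x\sqrt r}\Big)\sim\frac{m!\,|H_{m+1}(x)|}{x\,H_m(x)}\;r^{-m}.
$$
At $x=\chi_m$, $m\ge2$, the left hand side has exact order $r^{-m+1/2}$.
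\item[(iv)] For all $r\ge5$ and $\sqrt{2/(r-2)}\le\theta<1$,
$$
 \eps^*(r,\theta)=\frac{r\theta^2-1}{r-1}.
$$
\end{itemize}
\end{thm}

For example, with $\theta=c/\sqrt r$ the optimum has order $r^{-1}$ for $c>1$, order $r^{-2}$ for $1/\sqrt3<c<1$, and order $r^{-3}$ for $1/\chi_4<c<1/\sqrt3$. The lower bounds in (iv) and in the case $m=1$ of (iii) amount to the known inequality~(\ref{known}). All our lower bounds are bounds for $\lambda_1$ alone, while the constructions control the non-structural eigenvalues on both sides.

For the constructions we use the correspondence, described in~\cite{Bolla}, between normalized modularity matrices and conditional expectation operators.

\begin{lem}\label{sphere}
Let $\mu$ be a probability measure on a finite subset of $(-1,1)$. If $\int t\,d\mu<-\theta<0$ and $|\int P_\ell\,d\mu|\le\eps<1$ for all $\ell\ge2$, then $\eps^*(r,\theta)\le\eps$.
\end{lem}

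\begin{pf}
Let $(\x,\y)$ be an orthogonally invariant random pair of points of $S^{r-1}$ whose inner product has distribution $\mu$. Its distribution is symmetric with uniform margins. By the Funk--Hecke formula, its conditional expectation operator multiplies the harmonics of degree $\ell$ by $\int P_\ell\,d\mu$.

Divide the sphere into cells $C_1,\dots,C_n$ of equal measure and diameter at most $\delta$, and put $w_{ij}=\P(\x\in C_i,\,\y\in C_j)$. For small $\delta$ we have $w_{ii}=0$. The matrix $\A$ of this graph is the compression of the operator to the step functions. By the minimax principle, $\lambda_1\le\eps<1$, so the graph is connected, and $\lambda_{n-r-1}\ge-\eps$. The cellwise averages of the linear functions form an $r$-dimensional space, on which the Rayleigh quotient tends uniformly to $\int t\,d\mu$ as $\delta\to0$. Hence $\lambda_{n-r}\le-\theta$ for small $\delta$. \qed
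\end{pf}

The optimal $\mu$ will be a modification of Levenshtein's quadrature~\cite{Lev}. Given $0<s<1$, take the largest admissible $m$, the polynomial $h$ of Lemma~\ref{poly}, and $\eps,b$ as in~(\ref{rel}). Define
\begin{equation}\label{Lam}
 \Lambda(f)=\eps f(1)+b\int(s-t)f\,d\omega .
\end{equation}
By~(\ref{repr}), (\ref{rel}), and $h(1)=pL_r(s)$,
\begin{equation}\label{mom}
\begin{aligned}
 &\Lambda(1)=1,\qquad\Lambda(t)=-\theta_r(s),\qquad\Lambda(P_\ell)=\eps_r(s)\quad(\ell\ge2),\\
 &\Lambda(hf)=0\quad(\deg f\le m).
\end{aligned}
\end{equation}

\begin{pf}(Theorem~\ref{gap}).
Write $T=r\theta$. If $T\le1$, the complete graph on $r+1$ vertices gives $\eps^*=0$. For $T>1$ we start with two general estimates.

First, take $s=\tau_{m+1}$ in Lemma~\ref{poly}. Then $p=0$, so $\sigma=s$ by~(\ref{repr}). The Cauchy--Schwarz inequality gives $g(1)\le\sum_{j\le m}N_j$. Hence, by~(\ref{lin}),
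\begin{equation}\label{low}
 \eps^*(r,T/r)\ge(T\tau_{m+1}-1)\Big/\binom{r+m}{m}\qquad(m\ge1).
\end{equation}
This is positive for large $m$, which proves the first assertion.

Second, suppose that $2\le m<r-1$ and $T\tau_m<1$, and choose $T'>T$ with $T'\tau_m\le1$. Let $\nu$ be the Gauss quadrature measure of $\omega$ on the zeros of $P_m$. It is supported in $[-\tau_m,\tau_m]$ and is exact up to degree $2m-1$. Then $\mu=(1-T't)\nu$ is a probability measure with $\int t\,d\mu=-T'/r$ and $\int P_\ell\,d\mu=0$ for $2\le\ell\le2m-2$. Lemma~\ref{sphere} and~(\ref{tail}) with $q=2m-1$ yield
\begin{equation}\label{up}
 \eps^*(r,T/r)\le\Big(\tau_m^2+(1-\tau_m^2)\frac m{r-1}\Big)^{m-1/2}.
\end{equation}

\textit{Parts (i) and (ii).} In~(\ref{up}) take $m=\lfloor r/(4T^2)\rfloor$, which tends to infinity in both cases. By (c), $\tau_m<1/T$, and also $m/(r-1)\le T^{-2}$. So the base in~(\ref{up}) is at most $1-(1-T^{-2})^2$, which is less than both 1 and $2T^{-2}$. This gives both upper bounds for $\eps^*$.

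For fixed $T$, choose an integer $C$ with $2\sqrt{C(C+1)}/(2C+1)>1/T$, and put $m=Cr$ in~(\ref{low}). The numerator stays away from zero by (c), and the denominator is at most $2^{(C+1)r}$. This proves (i). In case (ii), fix $\delta>0$ and take $m=\lceil(1+\delta)r/(4T^2)\rceil$. Then $T\tau_{m+1}\to\sqrt{1+\delta}$, and
$$
 \ln\binom{r+m}m\le m\ln\frac{e(r+m)}m\sim(1+\delta)\frac{r\ln T}{2T^2}.
$$
Letting $\delta\to0$ proves (ii).

\textit{Part (iii).} Let $J'\subset(\chi_m,\chi_{m+1})$ be a compact interval with $J$ in its interior. Let $s=x/\sqrt r$ with $x\in J'$; all estimates below are uniform in $x$. We have $H_j(x)>0$ for $j\le m$ and $H_{m+1}(x)<0$. By~(\ref{herm}), $m$ is the largest admissible integer for $s$ when $r$ is large, and
$$
 r^{-m-1/2}L_r(s)\to\frac{H_m(x)}{m!\,|H_{m+1}(x)|}.
$$
Therefore
\begin{equation}\label{asy}
 r^m\eps_r(s)\to\frac{m!\,|H_{m+1}(x)|}{xH_m(x)},\qquad\sqrt r\,\theta_r(s)\to\frac1x .
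\end{equation}
The left hand sides are rational functions of $x$ of bounded degree, with convergent coefficients and with limiting denominators that do not vanish on $J'$. So their derivatives converge as well, and $\theta_r$ is strictly decreasing on $J'/\sqrt r$ for large $r$.

Next we locate the zeros of $h$. By~(\ref{herm}), coefficientwise,
$$
 h(y/\sqrt r)\to\sum_{j=0}^m\frac{H_j(x)H_j(y)}{j!}
 =\frac{H_m(x)H_{m+1}(y)-H_{m+1}(x)H_m(y)}{m!\,(y-x)} .
$$
The limit has degree $m$ in $y$ and is positive for $y\ge x$. Its zeros are real and simple, because the zeros of $H_m$ and $H_{m+1}$ interlace. Hence, for large $r$, the polynomial $h$ has $m$ distinct real zeros $t_1,\dots,t_m$, which are less than $s$ and of size $O(r^{-1/2})$.

By~(\ref{mom}), division by $h$, and Lagrange interpolation, there are numbers $\mu_i$ such that $\Lambda(f)=\sum_i\mu_if(t_i)$ whenever $\deg f\le2m$. Take
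$$
 f=(1-t)(s-t)\Big(\frac{h(t)}{t-t_i}\Big)^2 .
$$
Then $f(t_i)>0$, $f(t_j)=0$ for $j\ne i$, and $\Lambda(f)>0$ by~(\ref{Lam}). Thus $\mu_i>0$. By~(\ref{mom}), the masses $\mu_i$ at the points $t_i$ form a probability measure $\mu$ with mean $-\theta_r(s)$ and with $\int P_\ell\,d\mu=\eps_r(s)$ for $2\le\ell\le2m$. For all $\ell\ge2m+1$, inequality~(\ref{tail}) gives $|\int P_\ell\,d\mu|=O(r^{-m-1/2})$, which is less than $\eps_r(s)$ for large $r$.

By Lemma~\ref{sphere}, $\eps^*(r,\theta)\le\eps_r(s)$ for every $\theta<\theta_r(s)$. If $s\sqrt r\in J$, we apply this with $s'<s$ in place of $s$ and with $\theta=\theta_r(s)$, and let $s'\to s$. Together with Corollary~\ref{front}, this gives $\eps^*(r,\theta_r(s))=\eps_r(s)$. For fixed $x$, the equation $\theta_r(s)=1/(x\sqrt r)$ has, for large $r$, a solution with $s\sqrt r\to x$. So the asymptotic formula follows from~(\ref{asy}).

Now let $x=\chi_m$ with $m\ge2$, so that $T=\sqrt r/\chi_m$, and put $s=1/T$. By~(\ref{herm}), $P_j(s)$ is positive of order $r^{-j/2}$ for $j<m$, and $P_{m+1}(s)$ is negative of order $r^{-(m+1)/2}$. Both $P_m(s)$ and $P_{m+2}(s)$ are $O(r^{-m/2-1})$. Hence $m$ is again the largest admissible integer, and $L_r(s)=O(r^m)$. In Theorem~\ref{trace} we have $a\le1$ and $b\ge T$, so $\eps^*\ge(T-1)/L_r(s)$. This is the required lower bound. For $m\ge3$ the upper bound is~(\ref{up}), as $T\tau_m<1$ by (c). For $m=2$, apply Lemma~\ref{sphere} to the unit mass at $-t$ and let $t\downarrow r^{-1/2}$. Then $P_2(t)\to0$, while $\sup_{\ell\ge3}|P_\ell(t)|=O(r^{-3/2})$ by~(\ref{tail}).

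\textit{Part (iv).} Put $s=(1-\theta)/(r\theta-1)$. Then $0<s<r^{-1/2}$, so $m=1$ is admissible. The polynomial $h$ is a multiple of $t+\frac{1+s}{1+rs}=t+\theta$. Since
$$
 0=g(-\theta)=1-r\sigma\theta+(g(1)-1-r\sigma)P_2(\theta),
$$
inequality~(\ref{lin}) gives $\eps^*\ge P_2(\theta)=(r\theta^2-1)/(r-1)$.

For the converse, apply Lemma~\ref{sphere} to the unit mass at $-t$, where $\theta<t<1$, and let $t\to\theta$. We must check that $|P_\ell(t)|\le P_2(t)$ for $\ell\ge3$. Since $rt^2\ge2$, the value $P_3(t)=t((r+2)t^2-3)/(r-1)$ satisfies
$$
 -P_2(t)\le-\frac1{r-1}\le P_3(t)\le tP_2(t).
$$
For $\ell\ge4$, the first inequality of~(\ref{tail}) and convexity give
$$
\begin{aligned}
 |P_\ell(t)|&\le\E\big((1-U^2)t^4+U^2\big)=1-(1-t^4)\frac{r-2}{r-1}\\
 &\le1-(1-t^2)\frac r{r-1}=P_2(t),
\end{aligned}
$$
where we used $t^2\ge2/(r-2)$. \qed
\end{pf}

\begin{rem}
The graphs of Lemma~\ref{sphere} have equal degrees, so they have no dominant vertices. Their $r$ structural eigenvalues can be made arbitrarily close to each other. In case (i), these eigenvalues are exponentially larger than all the others. Nevertheless, Proposition~\ref{var} gives
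$$
 S_k^2(\X^*)\ge\big(1-1/T-o(1)\big)\,S_1^2(\X^*)\qquad\text{for all }k\le e^{c_1r/2}.
$$
So for large $T$, even exponentially many clusters explain only a small part of the variance.
\end{rem}

\section{Rigidity of two extremal spectra and eigen-subspaces}
\label{secrigid}

Recall that points of $S^{r-1}$, with positive weights of sum 1, form a \textit{$q$-design} if the weighted mean of every polynomial of degree at most $q$ equals its mean over the sphere. Let
$$
 (r,m,L)=(8,3,240)\qquad\text{or}\qquad(24,5,196560),
$$
and let $\mathcal C$ consist of the $L$ minimal vectors of the $E_8$ or the Leech lattice, scaled to unit length. We use the following known facts~\cite{DGS,BS}. The set $\mathcal C=-\mathcal C$ is a $(2m+1)$-design with equal weights. The inner products of its distinct points are $-1,0,\pm\frac12$ for $r=8$, and $-1,0,\pm\frac14,\pm\frac12$ for $r=24$. By the theorem of Bannai and Sloane~\cite{BS}, every $(2m+1)$-design of $L$ points with equal weights in $S^{r-1}$ is isometric to $\mathcal C$.

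By~(\ref{rec}), the sequence $P_j(\frac12)$ begins with
$$
\begin{aligned}
 &1,\ \tfrac12,\ \tfrac17,\ -\tfrac1{28},\ -\tfrac1{14},\ -\tfrac1{28}&&(r=8),\\
 &1,\ \tfrac12,\ \tfrac5{23},\ \tfrac7{92},\ \tfrac{19}{1150},\ -\tfrac1{460},\ -\tfrac1{230},\ -\tfrac1{460}&&(r=24).
\end{aligned}
$$
So $m$ is the largest admissible integer for $s=\frac12$, and we obtain Levenshtein's values
$$
\begin{aligned}
 L_8(\tfrac12)&=15+64+105+56=240,\\
 L_{24}(\tfrac12)&=231+2784+15249+47656+82800+47840=196560 .
\end{aligned}
$$
In this section, $\eps=\eps_r(\frac12)=\frac1{L+1}$ and $\theta=\theta_r(\frac12)=\frac{2L/r-1}{L+1}$, that is,
$$
 (\theta,\eps)=\Big(\frac{59}{241},\frac1{241}\Big)\qquad\text{or}\qquad\Big(\frac{16379}{196561},\frac1{196561}\Big).
$$

\begin{thm}\label{rigid}
Let $G$ be a connected edge-weighted graph with $\theta(G)\ge\theta$. Then $\lambda_1\ge\eps$, and equality holds for the graph on $\mathcal C$ with weights proportional to $1-2\langle\x,\y\rangle$ $(\x\ne\y)$.

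Conversely, suppose that $\lambda_1=\eps$. Then the $r$ smallest eigenvalues all equal $-\theta$, and $V$ splits into $L$ independent sets $V_\x$ $(\x\in\mathcal C)$ of equal volume. After an orthogonal transformation, every vertex of $V_\x$ has the representative $\sqrt r\,\x$. Moreover,
\begin{equation}\label{equit}
 w(\{i\},V_\y)=d_i\,\frac{1-2\langle\x,\y\rangle}{L+1}\qquad(i\in V_\x,\ \y\ne\x).
\end{equation}
In particular, $L$ is the least $k$ with $S_k^2(\X^*)=0$.
\end{thm}

\begin{pf}
The inequality is Corollary~\ref{front}. Before scaling, the weight matrix of the example is $\I+\1\1^T$ minus twice the Gram matrix of $\mathcal C$. As $\mathcal C$ is a 2-design, its eigenvalues are $L+1$ (once), $1-2L/r$ ($r$ times), and 1. So the example gives equality.

Now let $\lambda_1=\eps$. We use the notation of Lemmas~\ref{test} and~\ref{poly} and of the decomposition~(\ref{dec}), with $s=\frac12$. Here $\EE=(1-\eps)\uu_0\uu_0^T$ and $b\ge r(\theta+\eps)=2L\eps$. The last expression in~(\ref{chain}) vanishes for $b=2L\eps$. Hence $b=2L\eps$, and every estimate in~(\ref{chain}) is an equality. In particular,
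$$
 \QQ\uu_0=\uu_0,\qquad\RR\QQ=0,
$$
and~(\ref{slack}) holds with equality. The first relation shows that $\QQ$ has no zero row. So $\ZZ$ has no zero row either, and every vertex $i$ has a direction $\x_i$.

\textit{The directions form a design.} By equality in~(\ref{slack}) and the strict positivity in Lemma~\ref{poly}, we have $\sum_{i,j}\beta_i\beta_jP_\ell(t_{ij})=0$ for $1\le\ell\le2m+1$. By the addition formula, the points $\x_i$ with weights $\nu_i=\beta_i/\sum_j\beta_j$ form a $(2m+1)$-design. Then $\KK\beta$ is a constant vector, and~(\ref{scale}) gives $\nu_i=\rho_i^2/b$.

\textit{The weights are the degrees.} Consider $\BB=(\sqrt{\nu_i\nu_j}\,h(t_{ij}))$. By the design property, the vectors $(\sqrt{\nu_i}\,Y(\x_i))_i$ are orthonormal as $Y$ runs over an orthonormal basis of harmonics of degree at most $m$. So the non-zero eigenvalues of $\BB$ are $\eta_0>\dots>\eta_m$, and $\eta_0$ is simple, with the positive eigenvector $(\sqrt{\nu_i})$. If $\BB$ were block diagonal after a permutation, restricting this vector to a block would give a second eigenvector. Hence $\BB$ is irreducible, and so is $\QQ$, which has the same zero entries. Since $\QQ$ fixes both $\uu_0$ and $(\rho_i)$, the Perron--Frobenius theorem yields $\nu_i=d_i$. Thus $\z_i=\sqrt{bd_i}\,\x_i$.

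\textit{The distribution of the edges.} Since $\hat g(\ell)>0$ for $\ell\le2m$, the addition formula shows that the range of $\QQ$ consists of all vectors $\vv=(\sqrt{d_j}\,F(\x_j))_j$, where $F$ is a polynomial of degree at most $2m$. Therefore $\RR\vv=0$. Applying~(\ref{dec}) to $\vv$, and using $1-\eps=L\eps$, we get
\begin{equation}\label{act}
 \frac1{d_i}\sum_jw_{ij}F(\x_j)=\eps F(\x_i)+L\eps\sum_jd_j(1-2t_{ij})F(\x_j).
\end{equation}
Take $F=f(\langle\x_i,\cdot\rangle)$ with $\deg f\le2m$, and fix a point $\x\in\mathcal C$. As the directions and $\mathcal C$ are both $(2m+1)$-designs,
$$
 \frac1{d_i}\sum_jw_{ij}f(t_{ij})=\Lambda(f)
 =\eps\sum_{\y\in\mathcal C\setminus\{\x\}}(1-2\langle\x,\y\rangle)\,f(\langle\x,\y\rangle).
$$
The two outer expressions are integrals of $f$ with respect to non-negative measures. By~(\ref{mom}), $\Lambda(h^2)=0$, so both measures are supported on the zeros of $h$. By interpolation they coincide. Compare their masses at $1$ and at $-1$. We find that vertices of equal direction are not adjacent, and that every vertex sends exactly the fraction $3\eps$ of its degree to vertices of the opposite direction.

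\textit{The number of directions.} Let $\mathcal X$ be the set of directions, and let $V_\x$ be the set of vertices of direction $\x$. By the last step, $\mathcal X=-\mathcal X$ and
$$
 3\eps\,\Vol(V_\x)=w(V_\x,V_{-\x})=3\eps\,\Vol(V_{-\x}).
$$
Put $|\mathcal X|=2k$, and let $\PPi$ be the projection of the partition into the $k$ sets $U_\x=V_\x\cup V_{-\x}$. Each of them has $w(U_\x,U_\x)=3\eps\,\Vol(U_\x)$, so
$$
 3\eps k=\tr(\A\PPi)\le1+(k-1)\eps .
$$
This gives $2k\le(1-\eps)/\eps=L$.

On the other hand, the harmonics of odd degree at most $m$ span a space of dimension $8+112$ or $24+2576+95680$, which is $L/2$ in both cases. Let $Y$ run over an orthonormal basis of it, and let $\x$ run over one point of each antipodal pair of $\mathcal X$. By the design property, the $k\times L/2$ matrix $(\sqrt{\Vol(U_\x)}\,Y(\x))$ has orthonormal columns. Hence $k=L/2$, and its rows are unit vectors too. Since $\sum_YY(\x)^2=L/2$, we obtain $\Vol(V_\x)=1/L$. So $\mathcal X$ is a $(2m+1)$-design of $L$ points with equal weights, and by~\cite{BS} it is isometric to $\mathcal C$.

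Finally, $\ZZ^T\ZZ=b\sum_id_i\x_i\x_i^T=(b/r)\I$. Thus the $r$ smallest eigenvalues equal $-\theta$, and the representative of vertex $i$ is $\sqrt r\,\x_i$. Distinct points of $\mathcal C$ have only $m+1$ different inner products. So the indicator of a point $\y$ agrees on $\mathcal C$ with a polynomial of degree $m+1\le2m$. Substituting it into~(\ref{act}) gives~(\ref{equit}). \qed
\end{pf}

\begin{rem}
By~(\ref{equit}), $\A$ commutes with the projection $\PPi$ of the partition $(V_\x)$. If all non-structural eigenvalues lie in $[-\eps,\eps]$, then $\|\A-\PPi\A\PPi\|\le\eps$. All pairs $(V_\x,V_\y)$ are then $\eps$-volume regular in the sense of~\cite{Bolla}. Here the eigenvalues alone imply a regular partition, with no assumption on the variance or on the cluster sizes.
\end{rem}

\section{Summary}

The trace condition of block models survives in arbitrary weighted graphs, with an error term in which Levenshtein's bound takes the place of the number of vertices. When $r$ negative structural eigenvalues add up to less than $-1$, the rest of the normalized modularity spectrum cannot be arbitrarily small. We found its least radius exactly for $\theta\ge\sqrt{2/(r-2)}$, inside each step of the Hermite staircase for large $r$, and at two exceptional points for $r=8$ and $r=24$. For $1/r\ll\theta\ll1/\sqrt r$ we found its logarithm asymptotically. We have not determined the constant in the exponent when $r\theta$ is fixed, nor the exact value for every pair $(r,\theta)$.

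For spectral clustering, the results show that the number of structural eigenvalues should be read together with their sum. If they are negative and their sum is well below $-1$, then a wider gap calls for more clusters, and the number needed may be exponential in the number of structural eigenvalues.

\end{document}
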